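# Degree and Cut Distributions from Noisy Unlabeled Copies of a Graph: The Exponent Is 1/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many noisy unlabeled copies, or "traces", of an arbitrary $n$-vertex graph are needed to learn its degree sequence or, for fixed $t$, the multiset of cut sizes of its $t$-vertex sets. For $t=2$ and edge deletion rate $1/2$, McGregor and Sengupta gave the upper bound $\exp(O(n^{1/3}\log^{2/3}n))$. We show that the correct exponent is $1/4$. When all vertices are retained and edges are deleted or flipped at a constant rate, $\exp(O(n^{1/4}\log^{3/4}n))$ traces suffice, and every algorithm needs $\exp(\Omega(n^{1/4}))$. For noise rates $n^{-1+\varepsilon}\le q\le n^{-\varepsilon}$, the bounds match up to a constant in the exponent, at $\exp(\Theta((qn)^{1/4}\log^{3/4}n))$. The lower bounds hold even for finding the minimum degree. They persist when vertices are also deleted at a constant rate. At constant edge noise, so does the upper bound, provided the graph or its complement has $O(n)$ edges.

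## I. Introduction

We ask what can be learned about a worst-case graph $G$ from noisy observations of it whose vertex labels have been erased. The model is due to McGregor and Sengupta [1].

**Definition I.1 (Traces).** To form a *trace* of $G=(V,E)$, keep each vertex with probability $p_v$, obtaining $V'\subseteq V$. Then apply one of two kinds of noise to $G[V']$:

1. *Edge deletion:* each edge survives with probability $p_e$.
2. *Edge flip:* each pair of vertices changes state with probability $f_e<1/2$.

All choices are independent, and only the isomorphism class of the result is observed.

In this model, reconstructing a random graph at constant rates takes $O(\log n)$ traces, while reconstructing an arbitrary graph needs at least $\exp(\Omega(n))$ [1], [2]. The positive result of [1] for worst-case inputs rests on learning a coarser invariant.

**Definition I.2 (Cut Distribution).** Let $\mathrm{cut}(S)$ count the edges between $S$ and $V\setminus S$. The *$t$-cut distribution* of $G$ is the multiset $\{\mathrm{cut}(S):|S|=t\}$, and $\kappa_t(G)$ is its smallest element.

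For $t=1$, these are the degree sequence and the minimum degree. For $p_v=1$ and $p_e=1/2$, it is shown in [1] that $\exp(O(n^{1/3}\log^{2/3}n))$ traces determine the $2$-cut distribution. The argument observes that the cut of a random pair in a trace follows a mixture of binomials, and applies a theorem of Krishnamurthy et al. [3]. Gandikota, Grootveld and Yang [4] use the same route to learn the degree sequence from $\exp(\tilde O(n^{1/3}))$ vertex-deleted traces, and they prove an $\Omega(n^2)$ lower bound in that model.

A better general-purpose mixture learner cannot improve the exponent $1/3$: learning a mixture of distributions $\mathrm{Bin}(a_i,1/2)$ with $a_i\le n$ needs $\exp(\Omega(n^{1/3}))$ samples [3, Theorem 9]. The same exponent is optimal for mean-based reconstruction of strings [5], [6], where higher-order statistics are now known to give a quasipolynomial bound [7]. It is therefore natural to ask how far higher-order statistics can improve the bound for graphs.

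### A. Our Results

We measure the edge noise by

$$\lambda=\frac{1-p_e}{p_e}\quad\text{(deletions)},\qquad \lambda=\frac{f_e(1-f_e)}{(1-2f_e)^2}\quad\text{(flips)}.$$

For small noise, $\lambda$ is asymptotic to the noise rate. Throughout, $t\ge1$ and $\varepsilon\in(0,1)$ are fixed, the parameters are known, and

$$n^{-1+\varepsilon}\le\lambda\le 1/\varepsilon,\qquad p_v\ge\varepsilon. \tag{1}$$

Let $\mathcal C(\rho,\Lambda)$ be the class of $n$-vertex graphs whose adjacency matrix satisfies $\|A-\rho\mathbf 1\mathbf 1^\top\|\le\Lambda$ in operator norm, where $\rho\in[0,1]$. For $\Lambda=n$ this class contains every graph.

**Theorem I.1 (Upper Bound).** *Assume (1). If $p_v=1$, then the $t$-cut distribution of an arbitrary graph can be learned with probability at least $1-1/n$ from*

$$\exp\big(O((\lambda n)^{1/4}\log^{3/4}n)\big)$$

*traces. For general $p_v$ and graphs in a given class $\mathcal C(\rho,\Lambda)$, the same holds with $\lambda n$ replaced by $\nu:=\lambda n+(1-p_v)\Lambda^2$.*

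A *star forest* is a disjoint union of stars and isolated vertices.

**Theorem I.2 (Lower Bound).** *Assume (1). Any algorithm that finds $\kappa_t(G)$ with probability at least $2/3$ needs $\exp(\Omega((\lambda n)^{1/4}))$ traces, even if $G$ is known to be the complement of a star forest. If also $\lambda\le n^{-\varepsilon}$, it needs*

$$\exp\big(\Omega((\lambda n)^{1/4}\log^{3/4}n)\big).$$

In the setting of [1] we have $\lambda=1$, so the exponent $1/3$ improves to $1/4$ and no further. For $p_v=1$ and polynomially small noise, even the power of the logarithm in Theorem I.1 is optimal. The same methods give the price of approximation.

**Theorem I.3 (Approximation).** *Assume (1) and $p_v=1$, and let $\Delta$ be an integer with $1\le\Delta=o(\sqrt{\lambda n})$. To estimate $\kappa_t(G)$ within $\pm\Delta$ with probability $2/3$ for every $G$, it is necessary to have $\exp(\Omega((\lambda n/\Delta^2)^{1/4}))$ traces, and $\exp(O((\lambda n/\Delta^2)^{1/4}\log^{5/4}n))$ suffice.*

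At constant noise, one trace gives the minimum degree to within $O(\sqrt{n\log n})$ by Hoeffding's inequality. Theorem I.3 shows that polynomially many cannot achieve error $o(\sqrt n/\log^2n)$.

A graph with $m$ edges lies in $\mathcal C(0,\sqrt{2m})$, and its complement lies in $\mathcal C(1,\sqrt{2m}+1)$. So $\nu=O(n)$ for graphs with $O(n)$ edges and for their complements. A star forest is determined by its degree sequence, and the flip model commutes with complementation. We thus obtain a natural class whose reconstruction complexity lies strictly between the two extremes of [1].

**Corollary I.1.** *Fix $p_v\in(0,1]$, and fix $p_e\in(0,1)$ or $f_e\in(0,1/2)$. The sample complexity of reconstructing the complement of a star forest is $\exp(\tilde\Theta(n^{1/4}))$. In the flip model the same holds for star forests.*

Several ingredients come from earlier work. Evaluating an integer polynomial on a short arc is the method of [5], [6], based on Borwein and Erdélyi [8]. Symmetric polynomials were used by Narayanan [9] for population recovery, to pass from power sums to elementary symmetric polynomials; we go the other way, in order to reduce variance. Star forests with different degree sequences and the same small subgraphs go back to Manvel [10]. Matching moments by pigeonhole is classical and is applied to degree sequences in [4]. Our total variation bound starts from the standard orthogonal expansion [11], and its use of elementary symmetric polynomials and complex Gaussians is related to Han and Niles-Weed's analysis of permutation mixtures [12]. The new steps are Lemma III.2 and Lemma IV.1.

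## II. Preliminaries

*1) Notation and Conventions:* Logarithms are natural unless a base is shown, $n$ is sufficiently large, and implied constants depend only on $t$ and $\varepsilon$. We write $d_v$ for the degree of $v$, $E(S)$ for the edges inside $S$, and $I(\cdot)$ for an indicator. The falling factorial is $(x)_j=x(x-1)\cdots(x-j+1)$. The elementary and complete homogeneous symmetric polynomials are $e_j$ and $h_j$, so

$$\prod_v(1-zx_v)=\sum_j(-1)^je_j(x)z^j,\qquad \prod_v(1-zx_v)^{-1}=\sum_jh_j(x)z^j .$$

Let $P_G$ be the law of a trace of $G$, and let $\mathrm{TV}(G,H)$ be the total variation distance between $P_G$ and $P_H$. We encode the $t$-cut distribution by

$$C_G(w)=\sum_{|S|=t}w^{\mathrm{cut}(S)},\qquad\text{where}\quad \mathrm{cut}(S)=\sum_{u\in S}d_u-2|E(S)|.$$

*2) Unbiased Edge Estimates:* We may generate a trace by first applying the edge noise to all of $G$ and then sampling vertices. Let $Y_{uv}$ indicate that $\{u,v\}$ is an edge after the noise. Its mean is $\beta_1$ for edges of $G$ and $\beta_0$ for non-edges, where $(\beta_0,\beta_1)$ is $(0,p_e)$ or $(f_e,1-f_e)$. In both models $\lambda=\beta_1(1-\beta_1)/(\beta_1-\beta_0)^2$. The independent variables

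$$\hat A_{uv}=\frac{Y_{uv}-\beta_0}{\beta_1-\beta_0}$$

have mean $A_{uv}$ and variance at most $\lambda$.

*3) Two Standard Bounds:* Both are proved in the appendix.

**Lemma II.1.** *If a complex function $Y$ of a trace has $\mathbb E|Y|^2\le B$ under both $P_G$ and $P_H$, then its two means differ by at most $2\sqrt{B\cdot\mathrm{TV}(G,H)}$.*

**Lemma II.2.** *Let $f$ be a polynomial whose coefficients have absolute sum at most $B$, where $B\ge1$. Suppose $|f(r)|\ge1/2$ for some $r\in[0,1)$. Then for $0<\xi_0\le1$,*

$$\max_{|\xi|\le\xi_0}|f(e^{\mathrm i\xi})|\ge(2B)^{-2-4(1-r)/\xi_0}.$$

## III. Learning Cut Distributions

To see the idea, take $t=1$ and $p_v=1$. We want to estimate $C_G(e^{\mathrm i\xi})=\sum_ve^{\mathrm i\xi d_v}$. The natural unbiased estimate of one summand has second moment up to $\exp(\lambda n\xi^2)$, and this quadratic dependence on $\xi$ is what produces the exponent $1/3$.

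However, a trace shows all the noisy degrees at once, and their errors are nearly independent. If we divide the frequency $\xi$ equally among $J$ *different* vertices, the second moment falls to about $\exp(\lambda n\xi^2/J)$. An identity for symmetric polynomials then moves the whole frequency back onto a single vertex, at a cost of $n^{O(J)}$. For the best $J$, the logarithm of the total cost is linear in $|\xi|$.

We use this idea to show that graphs with different cut distributions have distant trace laws. The learning itself can then be done by the minimum distance method of Yatracos [13].

---

**Algorithm 1** Selecting a graph from a class $\mathcal C$, with accuracy $\delta$

1. For each $H,H'\in\mathcal C$, let $\mathcal A_{H,H'}$ be the set of traces that are more likely under $P_H$ than under $P_{H'}$.
2. Compute the fraction of the observed traces that lie in each of these sets.
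3. Output any $\hat G\in\mathcal C$ for which every probability $P_{\hat G}(\mathcal A_{H,H'})$ is within $\delta/3$ of the observed fraction.

---

**Lemma III.1.** *Given $O(n^2/\delta^2)$ traces of $G\in\mathcal C$, with probability at least $1-1/n$ Algorithm 1 outputs a graph $\hat G$ with $\mathrm{TV}(G,\hat G)<\delta$.*

*Proof.* There are at most $2^{n^2}$ sets. By Hoeffding's inequality and a union bound, $G$ itself passes Step 3 with probability at least $1-1/n$. In that case any output satisfies $\mathrm{TV}(G,\hat G)=P_G(\mathcal A_{G,\hat G})-P_{\hat G}(\mathcal A_{G,\hat G})\le2\delta/3$. ∎

The key lemma is the following.

**Lemma III.2 (Linear Cost in the Frequency).** *Assume (1), and let $\Lambda\le n$. For all $G,H\in\mathcal C(\rho,\Lambda)$ and $|\xi|\le1$,*

$$|C_G(e^{\mathrm i\xi})-C_H(e^{\mathrm i\xi})|\le\sqrt{\mathrm{TV}(G,H)}\cdot\exp\Big(O\big(\log n+|\xi|\sqrt{\nu\log n}\big)\Big).$$

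### A. Analysis

Fix $\xi$ and an integer $1\le J<n$. Put $\theta=\xi/J$ and $x_v=e^{\mathrm i\theta d_v}$. Let $x_{-u}$ denote the vector $x$ with coordinate $u$ removed. Comparing coefficients of $z^J$ in

$$\frac1{1-zx_u}=\prod_{v\ne u}(1-zx_v)\cdot\prod_v(1-zx_v)^{-1}$$

gives

$$e^{\mathrm i\xi d_u}=x_u^J=\sum_{j=0}^J(-1)^j\,h_{J-j}(x)\,e_j(x_{-u}). \tag{2}$$

Here $h_{J-j}(x)$ does not depend on $u$, and $e_j(x_{-u})$ is multilinear.

For $q\in\{1,t\}$ and $\mathbf j\in\{0,\dots,J\}^q$, define the graph invariant

$$\Phi_{\mathbf j}(G)=\sum_{u_1,\dots,u_q\text{ distinct}}e^{-2\mathrm i\xi|E(\{u_1,\dots,u_q\})|}\prod_{k=1}^qe_{j_k}(x_{-u_k}).$$

Applying (2) to each vertex of a $t$-set, we obtain

$$t!\,C_G(e^{\mathrm i\xi})=\sum_{\mathbf j\in\{0,\dots,J\}^t}\Phi_{\mathbf j}(G)\prod_{k=1}^t(-1)^{j_k}h_{J-j_k}(x). \tag{3}$$

For $q=1$ we have

$$\Phi_{(j)}(G)=(n-j)\,e_j(x). \tag{4}$$

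**Lemma III.3.** *For each $\mathbf j$ there is a function of a single unlabeled trace that, for every $G\in\mathcal C(\rho,\Lambda)$, has mean $\Phi_{\mathbf j}(G)$ and second moment at most $\exp(O(J\log n+\nu\xi^2/J))$.*

*Proof.* Expanding the polynomials $e_{j_k}$ writes $\Phi_{\mathbf j}$ as a sum over at most $n^{t(J+1)}$ *configurations*. A configuration consists of distinct vertices $u_1,\dots,u_q$ and sets $S_k\subseteq V\setminus\{u_k\}$ with $|S_k|=j_k$. Fix one, and let

$$S=\{u_1,\dots,u_q\},\qquad U=S\cup S_1\cup\dots\cup S_q,\qquad m_v=|\{k:v\in S_k\}|.$$

Then $|U|\le t(J+1)$ and $\|m\|_2^2\le t^2J$. The term of this configuration is

$$\exp\Big(\mathrm i\sum_{\{u,v\}}\omega_{uv}A_{uv}\Big),\qquad \omega_{uv}=\theta(m_u+m_v)-2\xi\,I(u,v\in S). \tag{5}$$

Note that $\omega_{uv}=0$ unless $\{u,v\}$ meets $U$. Since $J<n$,

$$\sum_{\{u,v\}}\omega_{uv}^2\le4\theta^2n\|m\|_2^2+4t^2\xi^2\le 8t^2n\xi^2/J. \tag{6}$$

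Let $Z_{uv}=1+(e^{\mathrm i\omega_{uv}}-1)\hat A_{uv}$. As $A_{uv}\in\{0,1\}$, we have

$$\mathbb EZ_{uv}=e^{\mathrm i\omega_{uv}A_{uv}},\qquad \mathbb E|Z_{uv}|^2\le1+\lambda\omega_{uv}^2\le e^{\lambda\omega_{uv}^2}.$$

Put $\phi=\theta\rho\|m\|_1$ and, for $y\notin U$, put $W_y=e^{-\mathrm i\phi}\prod_{u\in U}Z_{uy}$. We estimate (5) by

$$\frac{I(U\subseteq V')}{p_v^{|U|}}\;e^{\mathrm i\phi(n-|U|)}\prod_{\{u,v\}\subseteq U}Z_{uv}\;\prod_{y\notin U}\Big(1+\frac{I(y\in V')}{p_v}(W_y-1)\Big). \tag{7}$$

The factors in (7) are independent, and the factor indexed by $y$ has mean $\mathbb EW_y$. So (7) is unbiased. It vanishes unless the configuration survives, and otherwise it involves only surviving vertices. Hence the sum of (7) over all configurations can be computed from the unlabeled trace.

It remains to bound the second moment. Write $A_\rho=A-\rho\mathbf 1\mathbf 1^\top$ and $a_y=\lambda\sum_{u\in U}\omega_{uy}^2$. Then

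$$\mathbb EW_y=e^{\mathrm i\theta(A_\rho m)_y},\qquad \mathrm{Var}(W_y)\le e^{a_y}-1.$$

Since $|\mathbb EW_y|=1$, we have $2\,\mathrm{Re}(\mathbb EW_y-1)=-|\mathbb EW_y-1|^2$. The factor indexed by $y$ therefore has second moment

$$1+\frac{\mathrm{Var}(W_y)}{p_v}+\frac{1-p_v}{p_v}|\mathbb EW_y-1|^2\le\exp\Big(\frac{a_y}{p_v}+\frac{1-p_v}{p_v}\theta^2(A_\rho m)_y^2\Big),$$

where we used Bernoulli's inequality in the form $1+(e^a-1)/p_v\le e^{a/p_v}$.

Now multiply over all factors, and use (6) together with $\theta^2\|A_\rho m\|_2^2\le\Lambda^2t^2\xi^2/J$. The second moment of (7) is at most

$$p_v^{-t(J+1)}\exp\big(8t^2\nu\xi^2/(p_vJ)\big).$$

By the triangle inequality in $L^2$, summing over configurations increases this bound by a factor of at most $n^{2t(J+1)}$. ∎

*Proof of Lemma III.2.* Let $x$ and $x'$ be the vectors defined above for $G$ and $H$. By Lemmas II.1 and III.3, every $|\Phi_{\mathbf j}(G)-\Phi_{\mathbf j}(H)|$ is at most

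$$\eta:=\sqrt{\mathrm{TV}(G,H)}\cdot\exp\big(O(J\log n+\nu\xi^2/J)\big).$$

By (4), $|e_j(x)-e_j(x')|\le\eta$ for $j\le J$.

Let $\Psi(z)=\prod_v(1-zx_v)^{-1}$, and define $\tilde\Psi$ likewise from $x'$. Then

$$\Psi-\tilde\Psi=\Psi\tilde\Psi\cdot(1/\tilde\Psi-1/\Psi).$$

The coefficient of $z^k$ in $\Psi\tilde\Psi$ has modulus at most $(2n)^k$. The last factor has no constant term, and its coefficients up to degree $J$ have modulus at most $\eta$. It follows that

$$|h_k(x)-h_k(x')|\le J(2n)^J\eta\qquad(k\le J).$$

The right side of (3) has $(J+1)^t$ terms, each a product of $t+1$ factors of modulus $n^{O(J)}$. Changing one factor at a time gives

$$|C_G(e^{\mathrm i\xi})-C_H(e^{\mathrm i\xi})|\le n^{O(J)}\eta.$$

Finally, take $J=\max\{1,\lceil|\xi|\sqrt{\nu/\log n}\,\rceil\}$. This is less than $n$ because $\nu=O(n^2)$. ∎

*Proof of Theorem I.1.* We may assume $\Lambda\le n$. Suppose $G,H\in\mathcal C(\rho,\Lambda)$ have different $t$-cut distributions. Divide $C_G-C_H$ by the largest possible power of $w$, and call the result $f$. Its coefficients are integers with absolute sum at most $2n^t$, and $|f(0)|\ge1$. Lemma II.2 with $r=0$ and Lemma III.2 give

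$$\log\frac1{\mathrm{TV}(G,H)}=O\Big(\frac{\log n}{\xi_0}+\xi_0\sqrt{\nu\log n}\Big)\qquad(0<\xi_0\le1).$$

Take $\xi_0=(\log n/\nu)^{1/4}$, which is at most $1$ by (1). Then

$$\mathrm{TV}(G,H)\ge\delta:=\exp\big(-O(\nu^{1/4}\log^{3/4}n)\big).$$

By Lemma III.1, Algorithm 1 with this $\delta$ returns a graph with the correct $t$-cut distribution. For $p_v=1$, take $\Lambda=n$, so that the class contains all graphs and $\nu=\lambda n$. ∎

*Proof of the upper bound in Theorem I.3.* Here $\nu=\lambda n$. Suppose $\kappa_t(H)>\kappa_t(G)+\Delta$, and let $f=w^{-\kappa_t(G)}(C_G-C_H)$. At $r=(2n^t)^{-1/\Delta}$ we have

$$f(r)\ge1-n^tr^\Delta=1/2,\qquad 1-r=O(\log n/\Delta).$$

Lemmas II.2 and III.2 now give

$$\log\frac1{\mathrm{TV}(G,H)}=O\Big(\log n+\frac{\log^2n}{\Delta\xi_0}+\xi_0\sqrt{\nu\log n}\Big).$$

With $\xi_0=\nu^{-1/4}\Delta^{-1/2}\log^{3/4}n\le1$, this is $O((\nu/\Delta^2)^{1/4}\log^{5/4}n)$. Run Algorithm 1 with the corresponding $\delta$ and output $\kappa_t(\hat G)$. ∎

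## IV. Lower Bounds

Section III shows that two degree sequences with nearly equal moments can still be separated by the joint behavior of many vertices. A lower bound must therefore control the entire trace. We do this for complements of star forests.

Let $N=\lfloor n/2\rfloor$ and $\tau=\lambda N/e$. Consider a list $\mathbf a=(a_1,\dots,a_s)$ of nonnegative integers with $s\le N$ and $\sum_ia_i\le N$. Let $F_{\mathbf a}$ consist of disjoint stars with $a_1,\dots,a_s$ leaves, padded with isolated vertices to order $n$. Let $G_{\mathbf a}$ be its complement. For two lists of the same length with entries in $[0,R]$, define

$$\mathrm{disc}_R(\mathbf a,\mathbf b)=\sup_\varphi\Big|\sum_i\varphi(a_i)-\sum_i\varphi(b_i)\Big|.$$

The supremum is over functions $\varphi$ that are analytic on a neighborhood of the disc $|z|\le R$ and bounded by $1$ on that disc.

**Lemma IV.1 (From Moments to Traces).** *Let $R\ge1$, and let $\mathbf a,\mathbf b$ be two such lists of length $s$ with entries in $[0,R]$. For every $p_v$,*

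$$\mathrm{TV}(G_{\mathbf a},G_{\mathbf b})\le\mathrm{disc}_R(\mathbf a,\mathbf b)\cdot\exp\Big(\frac{15s^2}{N}\,e^{8R^2/\tau}\Big).$$

*Proof.* Split $V$ into parts $V_1$ and $V_2$ of sizes $N$ and $N'=n-N\ge N$. Place the $s$ centers of $F_{\mathbf a}$ by a uniformly random injection into $V_1$. Independently, place the leaves by a uniformly random injection into $V_2$. Call the resulting forest $\mathbf F_{\mathbf a}$, and let $Q_{\mathbf a}$ be the law of its complement after edge noise.

A trace is obtained from this labeled graph by sampling vertices and erasing labels. So it suffices to bound $\mathrm{TV}(Q_{\mathbf a},Q_{\mathbf b})$.

*Step 1: Orthogonal expansion.* Let $Q$ be the law of the random graph $\mathcal G(n,\beta_1)$, which has full support. For sets $K$ of vertex pairs, the functions

$$\psi_K=\prod_{\{u,v\}\in K}\frac{\beta_1-Y_{uv}}{\sqrt{\beta_1(1-\beta_1)}}$$

form an orthonormal basis of $L^2(Q)$. Given $\mathbf F_{\mathbf a}$, a factor has mean $\lambda^{-1/2}$ if its pair is an edge of $\mathbf F_{\mathbf a}$, and mean $0$ otherwise. The Cauchy–Schwarz inequality and Parseval's identity give

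$$4\,\mathrm{TV}(Q_{\mathbf a},Q_{\mathbf b})^2\le\sum_{K\neq\emptyset}\lambda^{-|K|}\big(\Pr[K\subseteq\mathbf F_{\mathbf a}]-\Pr[K\subseteq\mathbf F_{\mathbf b}]\big)^2 .$$

Only star forests $K$ with centers in $V_1$ and leaves in $V_2$ contribute. Suppose $K$ has $\ell\le s$ centers. Let their degrees, in a fixed order of $V_1$, be $\mathbf j=(j_1,\dots,j_\ell)$, where $1\le j_k\le R$ and $|\mathbf j|:=\sum_kj_k\le N$. Then

$$\Pr[K\subseteq\mathbf F_{\mathbf a}]=\frac{\Sigma_{\mathbf a}(\mathbf j)}{(N)_\ell\,(N')_{|\mathbf j|}},\qquad \Sigma_{\mathbf a}(\mathbf j)=\sum_{i_1,\dots,i_\ell\text{ distinct}}\ \prod_{k=1}^\ell(a_{i_k})_{j_k}.$$

There are $\binom N\ell(N')_{|\mathbf j|}/\prod_kj_k!$ such sets $K$ for each $\mathbf j$. Also $(x)_j\ge(x/e)^j$ for integers $x\ge j\ge1$. Setting $c_j^2=e/(N\tau^jj!)$, we obtain

$$4\,\mathrm{TV}(Q_{\mathbf a},Q_{\mathbf b})^2\le\sum_{\ell=1}^s\frac1{\ell!}\sum_{\mathbf j\in\{1,\dots,\lfloor R\rfloor\}^\ell}\big(\Sigma_{\mathbf a}(\mathbf j)-\Sigma_{\mathbf b}(\mathbf j)\big)^2\prod_{k=1}^\ell c_{j_k}^2. \tag{8}$$

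*Step 2: A Gaussian representation.* Let $\zeta_1,\zeta_2,\dots$ be independent standard complex Gaussians, so that $\mathbb E|\zeta_j|^{2\ell}=\ell!$. Define the random polynomials

$$X(z)=\sum_{j=1}^{\lfloor R\rfloor}c_j\zeta_j\,(z)_j,\qquad \Pi_{\mathbf a}(y)=\prod_{i=1}^s\big(1+yX(a_i)\big).$$

The coefficient of $y^\ell$ in $\Pi_{\mathbf a}-\Pi_{\mathbf b}$ is

$$D_\ell=\frac1{\ell!}\sum_{\mathbf j}\big(\Sigma_{\mathbf a}(\mathbf j)-\Sigma_{\mathbf b}(\mathbf j)\big)\prod_{k=1}^\ell c_{j_k}\zeta_{j_k}.$$

The expectation $\mathbb E\prod_k\zeta_{j_k}\overline{\zeta_{j'_k}}$ equals the number of permutations taking $\mathbf j$ to $\mathbf j'$, and $\Sigma_{\mathbf a},\Sigma_{\mathbf b}$ are symmetric in $\mathbf j$. Hence the right side of (8) is exactly $\sum_{\ell=1}^s\mathbb E|D_\ell|^2$.

*Step 3: Bounding the coefficients.* Write $\|X\|=\max_{|z|\le R}|X(z)|$ and $\mathrm{disc}=\mathrm{disc}_R(\mathbf a,\mathbf b)$. Fix $1\le\ell\le s$ and a complex $y$ with $|y|=\ell/(2s\|X\|)$.

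On the disc $|z|\le R$ we have $|yX(z)|\le1/2$. So $\varphi(z)=\log(1+yX(z))$ is analytic and bounded by $1$ there. Moreover,

$$|\Pi_{\mathbf a}(y)|,\ |\Pi_{\mathbf b}(y)|\le\Big(1+\frac\ell{2s}\Big)^s\le e^{\ell/2}.$$

Apply $|e^u-e^v|\le|u-v|\max\{|e^u|,|e^v|\}$ with $u=\sum_i\varphi(a_i)$ and $v=\sum_i\varphi(b_i)$. This gives $|\Pi_{\mathbf a}(y)-\Pi_{\mathbf b}(y)|\le e^{\ell/2}\,\mathrm{disc}$. By Cauchy's estimate,

$$|D_\ell|\le\mathrm{disc}\cdot\big(2\sqrt e\,s\|X\|/\ell\big)^\ell. \tag{9}$$

For $j\le R$ and $|z|\le R$ we have $|(z)_j|\le(2R)^j$. Minkowski's inequality then gives $\mathbb E\|X\|^{2\ell}\le\ell!\,\gamma^{2\ell}$, where $\gamma=\sum_{j\ge1}c_j(2R)^j$. By Cauchy–Schwarz,

$$\gamma^2\le\Big(\sum_{j\ge1}2^{-j}\Big)\sum_{j\ge1}2^jc_j^2(2R)^{2j}\le\frac eN\,e^{8R^2/\tau}.$$

Combining this with (9) and $\ell!/\ell^{2\ell}\le1/\ell!$, we get

$$\sum_{\ell=1}^s\mathbb E|D_\ell|^2\le\mathrm{disc}^2\sum_{\ell\ge1}\frac{(4es^2\gamma^2)^\ell}{\ell!}\le\mathrm{disc}^2\exp\Big(\frac{4e^2s^2}{N}e^{8R^2/\tau}\Big).$$

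Take square roots and note that $2e^2<15$. ∎

We next choose the star sizes. Matching their moments approximately, rather than exactly, avoids the loss of a logarithmic factor.

**Lemma IV.2.** *Let $g,M,\mu$ be positive integers with $gM\le R/2$. Put $k=\lfloor\frac12\sqrt{M\log_2(\mu+1)}\rfloor$, and assume $\mu M+1\le2^{k/2}$. Then there are lists $\mathbf a,\mathbf b$ of length $s=\mu M+t$, with entries in $[0,R/2]$, such that*

$$\mathrm{disc}_R(\mathbf a,\mathbf b)\le2^{-k/2}.$$

*If also $s\le N$ and $sR/2\le N$, these lists satisfy $\kappa_t(G_{\mathbf b})-\kappa_t(G_{\mathbf a})\ge g-1$.*

*Proof.* Consider the $(\mu+1)^M$ multisets of $\{g,2g,\dots,Mg\}$ in which every multiplicity is at most $\mu$. For each of them, the normalized moments

$$\sigma_j=\sum_i(2a_i/R)^j\qquad(j\ge1)$$

lie in $[0,\mu M]$. Round $\sigma_1,\dots,\sigma_k$ down to multiples of $2^{-k}$. The number of possible outcomes is at most

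$$(\mu M2^k+1)^k\le2^{3k^2/2}<(\mu+1)^M.$$

So two different multisets $\mathbf a,\mathbf b$ have their first $k$ moments within $2^{-k}$ of each other.

Delete their common elements. The multisets are now disjoint, so we may assume $\max\mathbf a\ge\max\mathbf b+g$, with $\max\emptyset=0$. Add $t-1$ copies of $Mg$ to both, and pad both with zeros to length $s$. None of these operations changes the differences $\sigma_j(\mathbf a)-\sigma_j(\mathbf b)$.

If $|\varphi|\le1$ on $|z|\le R$, then its $j$th Taylor coefficient has modulus at most $R^{-j}$. The constant terms cancel because the lists have equal length. Therefore

$$\mathrm{disc}_R(\mathbf a,\mathbf b)\le\sum_{j\ge1}2^{-j}|\sigma_j(\mathbf a)-\sigma_j(\mathbf b)|\le2^{-k}+\mu M2^{-k}\le2^{-k/2}.$$

Let $a^*$ and $b^*$ be the two maxima before the copies of $Mg$ were added. In $F_{\mathbf a}$, the $t-1$ added centers together with the center of a further star of size $a^*$ form a set with cut $(t-1)Mg+a^*$. In $F_{\mathbf b}$, any $t$ degrees sum to at most $(t-1)Mg+\max\{b^*,1\}$. So the largest $t$-cuts of the two forests differ by at least $g-1$. Complementation replaces each $t$-cut $c$ by $t(n-t)-c$, which proves the last assertion. ∎

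*Proof of Theorem I.2 and the lower bound in Theorem I.3.* Let $\Delta=0$ for the exact problem, and set $g=2\Delta+2$. The graphs of Lemma IV.2 then have values of $\kappa_t$ that differ by more than $2\Delta$. Any algorithm for the problem distinguishes them with probability $2/3$. Since total variation is subadditive over independent samples, it needs at least $1/(3\,\mathrm{TV}(G_{\mathbf a},G_{\mathbf b}))$ traces.

For the general bound, take

$$\mu=1,\qquad R^2=\min\{\lambda,1\}\,N/e,\qquad M=\lfloor R/(2g)\rfloor .$$

Then $M=\Theta(\sqrt{\lambda n}/(\Delta+1))$ tends to infinity, so $M+1\le2^{k/2}$ for large $n$. We also have $s\le R$, $R^2\le N$ and $R^2\le\tau$. Thus the forests fit in $n$ vertices, and the exponential factor in Lemma IV.1 is $O(1)$. We conclude that

$$\mathrm{TV}(G_{\mathbf a},G_{\mathbf b})=O(2^{-k/2}),\qquad k=\Theta(\sqrt M)=\Theta\big((\lambda n)^{1/4}(\Delta+1)^{-1/2}\big).$$

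Now suppose $\lambda\le n^{-\varepsilon}$ and $\Delta=0$. There is then room for many stars of each size. Take

$$\mu=\lfloor n^{\varepsilon/4}\rfloor,\qquad R^2=\frac{\varepsilon}{32}\,\tau\log n,\qquad M=\lfloor R/4\rfloor .$$

By (1), $M\ge n^{\Omega(1)}$, so again $\mu M+1\le2^{k/2}$. Since $s\le\mu R$,

$$sR=O(n^{\varepsilon/4}\lambda n\log n)=o(n),\qquad \frac{s^2}Ne^{8R^2/\tau}=O(n^{3\varepsilon/4}\lambda\log n)=o(1).$$

Lemmas IV.1 and IV.2 again give total variation $O(2^{-k/2})$, and this time

$$k=\Theta(\sqrt{M\log n})=\Theta\big((\lambda n)^{1/4}\log^{3/4}n\big).\qquad∎$$

**Remark IV.1.** In [1], the $2$-cut distribution is used to distinguish one particular pair of graphs on $n=16r-8$ vertices, at $p_v=1$ and $p_e=1/2$. Theorem I.2 concerns the learning problem, and that pair is much easier. The two graphs are complements of disjoint unions of paths, and these unions contain $5r-2$ and $5r-3$ three-edge paths respectively. The sum of $\prod_{\{u,v\}\in P}(1-\hat A_{uv})$ over all three-edge paths $P$ in $K_n$ estimates this count without bias. Expand it in the centered variables $\hat A_{uv}-A_{uv}$. Every nonconstant monomial spans at most four vertices, and has coefficient $O(1)$ because the unions have maximum degree two. The variance is therefore $O(n^4)$, and $O(n^4)$ traces distinguish the pair with probability $2/3$.

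## V. Conclusion

When all vertices are retained and the edge noise is constant, degree sequences and $t$-cut distributions for fixed $t$ have sample complexity $\exp(\tilde\Theta(n^{1/4}))$. The joint statistics of a trace thus beat the exponent $1/3$ of mixture learning, but they cannot give a quasipolynomial bound.

Three questions remain. At constant noise, our bounds differ by a factor of $\log^{3/4}n$ in the exponent. For constant $p_v<1$, the lower bound still holds, but our upper bound matches it only when $\Lambda=\tilde O(\sqrt n)$. Vertex deletions correlate the degrees of vertices with similar neighborhoods, and we do not know whether this makes general dense graphs harder. Finally, we have counted only traces. Algorithm 1 searches over all graphs in the class, and we have not tried to optimize its running time.

## Appendix: Omitted Proofs from Section II

*Proof of Lemma II.1.* Summing over all possible traces and applying Cauchy–Schwarz,

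$$\Big|\sum(P_G-P_H)Y\Big|^2\le\sum|P_G-P_H|\cdot\sum(P_G+P_H)|Y|^2\le2\,\mathrm{TV}(G,H)\cdot2B.\qquad∎$$

*Proof of Lemma II.2.* The Poisson kernel at $r$ assigns to the arc $\{e^{\mathrm i\xi}:|\xi|\le\xi_0\}$ the mass

$$\alpha=\frac2\pi\arctan\Big(\frac{1+r}{1-r}\tan\frac{\xi_0}2\Big)\ge\frac12\min\Big\{1,\frac{\xi_0}{2(1-r)}\Big\}.$$

The function $\log|f|$ is subharmonic, and $|f|\le B$ on the unit circle. Hence

$$\log\tfrac12\le\log|f(r)|\le\alpha\log\max_{|\xi|\le\xi_0}|f(e^{\mathrm i\xi})|+\log B.$$

The maximum is therefore at least $(2B)^{-1/\alpha}$, and $1/\alpha\le2+4(1-r)/\xi_0$. ∎
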